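\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}

\title[]{Malicious experts versus forecasters who rarely revise their weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster predicts $N$ binary outcomes, under absolute loss, by weighted averages of the advice of $K$ experts. An unknown set of $m<K$ experts is malicious, and each of the others is independently correct with probability $\mu$. We ask how close the forecaster can come to the loss $(1-\mu)N$ of an honest expert if he may revise his weights at most $S$ times. For fixed $K,m,\mu$, known to the forecaster along with $N$, we prove that the minimax excess loss has order $\sqrt{N L_{\lfloor S/m\rfloor}(N)}$, uniformly in $S$. Here $L_r$ is the $r$-fold iterated logarithm, cut off below at $1$. Thus no rule for choosing the weights improves on the order $\sqrt N$ of adaptive multiplicative weights, and $m\ln^* N-O(1)$ revisions are necessary and sufficient to attain that order. For fixed $S\ge m$ we find the exact leading constant if $K\ge m+m^{3/2}$, or if $K\ge 2m$ and $m$ divides $S$. For two experts, we also show that not knowing $\mu$ costs exactly one revision.
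\end{abstract}

\maketitle

\section{Introduction}
In prediction with expert advice, a forecaster combines the opinions of several experts and learns from their records whom to trust; see \cite{CL}. Between the stochastic and the adversarial versions of this problem lie models in which only part of the advice is manipulated (see e.g.\ \cite{AAKLM,BEZ}). We work with the malicious expert model of \cite{TEEK,EKLP,BPZ}. There are $K$ experts, of whom $m$ know the outcomes and try to maximize the loss of the forecaster. The others are honest, and are right with probability $\mu$ at each round. The forecaster does not know who is malicious. He fixes weights before hearing the advice of the round, predicts the weighted average, and pays the absolute error.

For $K=2$ and $m=1$, Etesami, Kiyavash, Leon and Poor \cite{EKLP} showed that an offline malicious expert cannot push the long-run average loss of the multiplicative weights algorithm above $1-\mu$. Bayraktar, Poor and Zhang \cite{BPZ} showed that an online malicious expert can. As a remedy they proposed a decreasing learning rate, and invoked \cite[Theorem 2.3]{CL} to bound the loss over $N$ rounds by $(1-\mu)N+O(\sqrt N)$.\footnote{That theorem concerns weights obtained by applying the current learning rate to the cumulative losses, which is not the incremental update displayed in \cite[Section 5]{BPZ}. By adaptive multiplicative weights we mean the former. Our proofs use neither.} This algorithm may change its weights at every round.

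In this paper, we determine how far this guarantee can be improved, both in the size of the remainder and in the amount of adaptation that it needs. Let $R(N,S)$ be the minimax expected loss in excess of $(1-\mu)N$, over all randomized forecasters who know $K,m,\mu,N$ and never revise their weights more than $S$ times. Write
\[
L_0(N)=N,\qquad L_{r+1}(N)=\max\{1,\ln L_r(N)\},\qquad \ln^*N=\min\{r:L_r(N)=1\}.
\]
For $1\le m<K$ and $\mu\in(0,1)$, we prove that
\begin{equation}\label{eq:order}
c\sqrt{N L_{\lfloor S/m\rfloor}(N)}\ \le\ R(N,S)\ \le\ 3m\sqrt{N L_{\lfloor S/m\rfloor}(N)}\qquad\text{for all }N\ge1,\ S\ge0,
\end{equation}
where $c>0$ depends only on $K$ and $\mu$. With fewer than $m$ revisions the excess is linear. With $m$ revisions the forecaster is already asymptotically optimal in the sense of \cite{BPZ}, and every further $m$ revisions add one logarithm. The order $\sqrt N$ is never beaten, and it is attained if and only if $S\ge m\ln^*N-O(1)$.

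We then find the leading constant. Fix $S=rm+j$ with $r\ge1$ and $0\le j<m$. If $K\ge m+m^{3/2}$, or if $j=0$ and $K\ge2m$, then
\begin{equation}\label{eq:sharp}
\lim_{N\to\infty}\frac{R(N,rm+j)}{\sqrt{\mu(1-\mu)\,N L_r(N)}}
=\frac{\binom mj}{\binom Kj}\Bigg(\sum_{k=K-m+1}^{K-j}\frac1{k^2}\Bigg)^{1/2}.
\end{equation}
For one malicious expert the hypothesis always holds, and the limit is $1/K$. In the two-expert model of \cite{BPZ}, therefore, $R(N,S)\sim\frac12\sqrt{\mu(1-\mu)NL_S(N)}$ for every fixed $S\ge1$.

Multiplicative weights makes no use of $\mu$, so we also consider forecasters who know $N$ but not $\mu$. For $K=2$ and $m=1$, we show that their minimax excess loss $R^*(N,S)$, with the worst case taken over $\mu$ as well, satisfies
\begin{equation}\label{eq:unknown}
c\sqrt{NL_{S-1}(N)}\ \le\ R^*(N,S)\ \le\ C\sqrt{NL_{S-1}(N)}\qquad\text{for all }N,S\ge1,
\end{equation}
with absolute constants $c,C>0$.

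To our knowledge, a budget on revisions has not been studied for malicious experts, although it has in other settings. In online convex optimization against an adaptive adversary, the minimax regret with $S$ switches has order $N/\sqrt S$ \cite{CYLK}, so regret $O(\sqrt N)$ needs linearly many switches. A forecaster who follows one expert at a time against an oblivious adversary needs about $\sqrt N$ switches \cite{AT}. For stochastic bandits the corresponding number has order $\ln\ln N$ \cite{CDS,SX}.

The closest precedent for \eqref{eq:order} is due to Cheung, Simchi-Levi and Wang \cite{CSW}. They found regret of order $L_S(N)$ for dynamic pricing with $S$ price changes and finitely many candidate demand functions. Our proofs share two ideas with that work: a tower of confidence levels for the upper bound, and repeated changes of measure for the lower bound. Their environment is stationary, however, whereas a malicious expert can look honest until he is trusted and can choose how much evidence to leave. This is what produces the factor $\sqrt N$, the division of the budget by $m$, and the constant in \eqref{eq:sharp}. Statistical trigger rules like ours go back at least to Radner \cite{Rad}, and likelihood ratios are used to identify a deviating player in \cite{AGHSS}.

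Section~\ref{sec:problem} sets up the model. The upper bounds in \eqref{eq:order} and \eqref{eq:sharp} are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:unknown} proves \eqref{eq:unknown}, and Section~\ref{sec:conclusions} records what remains open.

\section{Problem formulation}\label{sec:problem}
Fix $1\le m<K$ and $\mu\in(0,1)$, and put $q=1-\mu$ and $\sigma^2=\mu(1-\mu)$. At round $t\in\{1,\dots,N\}$, the outcome is $y_t\in\{0,1\}$, and expert $i$ gives advice $x^i_t\in\{0,1\}$ with loss $\ell^i_t=|x^i_t-y_t|$. The forecaster chooses a probability vector $p_t=(p_t^1,\dots,p_t^K)$ as a function of $\ell_1,\dots,\ell_{t-1}$ and a private random seed. He predicts $\hat y_t=\sum_ip^i_tx^i_t$, and loses $|\hat y_t-y_t|=p_t\cdot\ell_t$. The outcomes play no further role. Denote the history by
\[
\G_t=(p_1,\ell_1,\dots,p_{t-1},\ell_{t-1},p_t).
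\]

A set $M$ of $m$ malicious experts is fixed before the game. Their joint strategy $\alpha$ chooses $(\ell^i_t)_{i\in M}$ from $\G_t$ and their own random seed. For $i\notin M$, the losses $\ell^i_t$ are Bernoulli$(q)$, independent over $i$ and $t$ and independent of both seeds. Put $\xi^i_t=\ell^i_t-q$. Since $\E[p^i_t\xi^i_t]=0$ for honest $i$, the excess loss is
\begin{equation}\label{eq:excess}
\E\Big[\sum_{t=1}^Np_t\cdot\ell_t\Big]-qN=\E\Big[\sum_{t=1}^N\sum_{i\in M}p^i_t\xi^i_t\Big].
\end{equation}
For a forecaster $\phi$, let $R_\mu(\phi)$ be the supremum of \eqref{eq:excess} over $M$ and $\alpha$. The number of revisions up to round $t$ is
\[
J_t=\#\{2\le s\le t:\ p_s\ne p_{s-1}\}.
\]
Let $\Phi_S$ be the set of forecasters with $J_N\le S$ for every seed and every sequence of losses. The two value functions are
\[
R(N,S)=\inf_{\phi\in\Phi_S}R_\mu(\phi),\qquad R^*(N,S)=\inf_{\phi\in\Phi_S}\ \sup_{\mu\in(0,1)}R_\mu(\phi).
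\]
We write the right side of \eqref{eq:sharp} as $\pi_j\gamma_j$, where
\[
\pi_j=\prod_{k=1}^j\frac{m-k+1}{K-k+1},\qquad \gamma_j^2=\sum_{k=j+1}^m\nu_k^2,\qquad \nu_k=\frac1{K-k+1}.
\]

We will use two standard tail bounds. Let $Y_n$ be the sum of $\xi^i_t$ over the first $n$ rounds after a stopping time, for an honest expert $i$. By Hoeffding's lemma, $\exp(\lambda Y_n-\lambda^2n/8)$ is a supermartingale for every real $\lambda$. The maximal inequality then gives, for $z,a,g>0$,
\begin{equation}\label{eq:hoeffding}
\P\Big(\max_{n\le N}Y_n\ge z\Big)\le e^{-2z^2/N},\qquad
\P\big(|Y_n|\ge a+gn\text{ for some }n\big)\le2e^{-8ag}.
\end{equation}

\section{Upper bound on the value function}\label{sec:upper}
In this section, we construct two forecasters. Both work in \emph{phases}, during which the weights are constant. The \emph{score} of expert $i$ is the sum of $\xi^i_t$ over the rounds played so far in the current phase. To \emph{follow} an expert is to give him weight one.

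\subsection{The cyclic forecaster}
Given $r\ge0$, define
\begin{equation}\label{eq:tower}
\lambda_1=L_r(N),\qquad\lambda_{s+1}=e^{\lambda_s}.
\end{equation}
Then $\lambda_s\ge s$ and $\lambda_{r+1}\ge N$. The \emph{cyclic forecaster of depth $r$} selects $m+1$ experts and follows them in cyclic order, one per phase. Phase $k$ ends as soon as the score of the followed expert reaches $\sqrt{N\lambda_{\lceil k/m\rceil}}$.

\begin{prop}\label{prop:cyclic}
The cyclic forecaster of depth $r$ makes at most $rm$ revisions, and his excess loss is at most $3m\sqrt{NL_r(N)}$. If the first expert that he follows is honest, it is at most $m\sqrt N$. The same bounds hold, conditionally on the past, if he is started at a stopping time.
\end{prop}

\begin{proof}
Scores are smaller than $N$, and the threshold of phase $rm+1$ is at least $N$. That phase therefore never ends.

By \eqref{eq:excess}, only the phases of malicious experts contribute to the excess loss. Such a phase $k$, with $\lceil k/m\rceil=s$, contributes at most $\sqrt{N\lambda_s}+1\le2\sqrt{N\lambda_s}$ if it is reached. If $s\ge2$, then one of the phases $k-m,\dots,k-1$ belongs to an honest expert, and its threshold is at least $\sqrt{N\lambda_{s-1}}$. By \eqref{eq:hoeffding}, phase $k$ is reached with probability at most $e^{-2\lambda_{s-1}}$. Since $\sqrt{\lambda_s}=e^{\lambda_{s-1}/2}$, the excess loss is at most
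\[
2m\sqrt N\Big(\sqrt{\lambda_1}+\sum_{s\ge1}e^{-3\lambda_s/2}\Big)\le2m\sqrt N\big(\sqrt{\lambda_1}+0.3\big)\le3m\sqrt{N\lambda_1}.
\]
If the first expert is honest, the term $\sqrt{\lambda_1}$ inside the parentheses can be replaced by $\sqrt{\lambda_1}e^{-2\lambda_1}\le0.2$. The argument only uses that at most $N$ rounds remain, which gives the last assertion.
\end{proof}

Taking $r=\lfloor S/m\rfloor$ proves the upper bound in \eqref{eq:order}.

\subsection{Upper bound in \eqref{eq:sharp}}
Assume $K\ge2m$, and fix $r\ge1$ and $0\le j<m$. Let $\Lambda=L_r(N)$, so that $\Lambda\to\infty$ and $\Lambda\le\ln N$ for large $N$. Fix $\epsilon>0$ with $1/\epsilon$ an integer, and put
\[
h=\sqrt N\Lambda^{1/4},\qquad\theta(n)=\sigma\sqrt{(1+\epsilon)\Lambda(n+\epsilon N)}.
\]
The forecaster keeps a set $D$ of dismissed experts, initially empty, and proceeds as follows.
\begin{enumerate}[(i)]
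\item He runs $j$ \emph{trial phases}. He picks $j$ distinct experts uniformly at random and follows them in turn. Each is dismissed when his score reaches $h$.
\item He runs $m$ \emph{pooled phases}, with equal weights on the experts outside $D$. Such an expert is a \emph{suspect} while his score is at least $h$. Let $G$ be the current set of suspects, cut down if necessary to the $\max\{1,m-|D|\}$ highest scores. The phase ends after its $n$th round if some nonempty $H\subseteq G$ has total score at least $\theta(n)\sqrt{|H|}$. All of $G$ is then dismissed.
\item He runs the cyclic forecaster of depth $r-1$, starting with an expert outside $D$.
\end{enumerate}
We have $|D|\le m$ after the first pooled phase, and $|D|\le2m-1<K$ after the last. So the procedure is well defined. It makes at most $j+m+(r-1)m=rm+j$ revisions.

\begin{prop}\label{prop:upper}
If $K\ge2m$, $r\ge1$ and $0\le j<m$, then
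\[
\limsup_{N\to\infty}\frac{R(N,rm+j)}{\sigma\sqrt{NL_r(N)}}\le\pi_j\gamma_j.
\]
\end{prop}

\begin{proof}
All estimates below are uniform in $M$ and $\alpha$.

We begin with part (iii). Bernstein's maximal inequality \cite{Fre} says that a martingale started at zero, with increments bounded by $K$ and total conditional variance at most $V$, reaches $z>0$ with probability at most $\exp(-z^2/(2V+2Kz))$. Fix a pooled phase, a nonempty set $H$ of honest experts, and $b\in\{1,\dots,1/\epsilon\}$. Put $V=|H|\sigma^2b\epsilon N$ and $z=\sqrt{(1+\epsilon)\Lambda V}$, so that $z=o(V)$. For $(b-1)\epsilon N<n\le b\epsilon N$ we have $\theta(n)\sqrt{|H|}\ge z$. Hence, for large $N$, the probability that $H$ ends the phase at such an $n$ is at most $e^{-\Lambda/2}$.

The pooled phases dismiss $m$ disjoint nonempty sets. If part (iii) starts with a malicious expert, then one of these sets is entirely honest. By the union bound, this has probability at most $m2^K\epsilon^{-1}e^{-\Lambda/2}$. Since $L_{r-1}(N)=e^\Lambda$ for large $N$, Proposition~\ref{prop:cyclic} bounds the contribution of part (iii) to \eqref{eq:excess} by
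\[
m\sqrt N+m2^K\epsilon^{-1}e^{-\Lambda/2}\cdot3m\sqrt{Ne^\Lambda}=o(\sqrt{N\Lambda}).
\]
The contribution of part (i) is at most $j(h+1)=o(\sqrt{N\Lambda})$.

We turn to part (ii). The suspect with the highest score always belongs to $G$, and $H$ may be a singleton. Thus no score outside $D$ exceeds $\max\{h,\theta(N)\}+1$, and part (ii) contributes at most $O(\sqrt{N\Lambda})$ on every path. Let $B$ be the event that some honest expert reaches score $h$ in one of the first $j+m$ phases. By \eqref{eq:hoeffding}, $\P(B)\le2mKe^{-2\sqrt\Lambda}\to0$, so the contribution on $B$ is at most $o(\sqrt{N\Lambda})$.

Outside $B$, only malicious experts are suspected or dismissed, and the set of suspects never has to be cut down. Moreover, part (ii) is reached only if all $j$ trial experts are malicious, which has probability $\pi_j$. For each pooled phase $k$ that is played, let $n_k$ be its length and let $G_k$ be the set of suspects after its last round. We include a phase that is interrupted by the horizon. With $g_k=|G_k|$, we have $\sum_kg_k\le m-j$, and the weight in phase $k$ is shared by $a_k=K-j-\sum_{l<k}g_l$ experts.

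Let $H$ consist of those members of $G_k$ who were also suspects one round earlier. The phase did not end at that time, so their total score was then at most $\theta(n_k)\sqrt{g_k}$. Every other expert with positive weight has final score less than $h+1$. Hence phase $k$ contributes at most $\theta(n_k)\sqrt{g_k}/a_k+m(h+1)$. Since
\[
\frac{g_k}{a_k^2}\le\sum_{l=0}^{g_k-1}\frac1{(a_k-l)^2},
\]
we have $\sum_kg_k/a_k^2\le\gamma_j^2$. The Cauchy--Schwarz inequality gives
\[
\sum_k\frac{\theta(n_k)\sqrt{g_k}}{a_k}\le\gamma_j\Big(\sum_k\theta(n_k)^2\Big)^{1/2}\le\gamma_j\sigma\sqrt{(1+\epsilon)(1+m\epsilon)N\Lambda}.
\]
We multiply by $\pi_j$, and let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Lower bound on the value function}\label{sec:lower}
Throughout this section, we fix $\phi\in\Phi_S$ and write $R=R_\mu(\phi)$. If $R$ is small, the forecaster must respond to a slight increase in the error rates by revising his weights. He then also revises, with a probability that we can bound from below, when all experts behave honestly. The malicious experts can wait for such a false alarm and attack afterwards. Repeating this argument exhausts the budget.

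\subsection{Drifts and changes of measure}
A \emph{drift} is a sequence $u=(u_t)$, where $u_t\in[0,\mu]^K$ is a function of $\G_t$. Under $\P^u$, the losses $\ell^i_t$ are conditionally independent Bernoulli$(q+u^i_t)$ variables given the past. Thus all experts behave honestly under $\P^0$. On $\G_t$, the density of $\P^u$ with respect to $\P^0$ is
\begin{equation}\label{eq:density}
\prod_{s<t}\prod_{i=1}^K\big(1+u^i_s\xi^i_s/\sigma^2\big).
\end{equation}
We say that $u$ is \emph{carried} by a deterministic set $D$ if $u^i\equiv0$ for $i\notin D$. We say that it has \emph{energy at most} $\En$ if $\sum_{t,i}(u^i_t)^2\le\sigma^2\En$ on every path.

\begin{lemma}\label{lem:change}
Let $u,v$ be drifts with $u^i_tv^i_t=0$ for all $i,t$, and let $v$ have energy at most $\En$. Then for every event $A$,
\begin{equation}\label{eq:cs}
\P^{u+v}(A)^2\le e^{\En}\,\P^u(A).
\end{equation}
If moreover $v^i_t\le a\mu$ for all $i,t$, where $a\in(0,1)$, then
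\begin{equation}\label{eq:holder}
\P^{u+v}(A)^{1+1/a}\le\exp\Big(\frac{1+a}{1-a}\cdot\frac{\En}2\Big)\P^u(A).
\end{equation}
\end{lemma}

\begin{proof}
The density of $\P^{u+v}$ with respect to $\P^u$ is $Z=\prod_{t,i}(1+z^i_t)$, where $z^i_t=v^i_t\xi^i_t/\sigma^2\ge-v^i_t/\mu$. Under $\P^u$ and given $\G_t$, the variables $z^1_t,\dots,z^K_t$ are independent and centered, with variances $(v^i_t)^2/\sigma^2$. Hence $\E^u[Z^2]\le e^{\En}$, and \eqref{eq:cs} follows from the Cauchy--Schwarz inequality. For $z\ge-a$, Taylor's formula gives
\[
(1+z)^{1+a}\le1+(1+a)z+\frac{a(1+a)}{2(1-a)}z^2.
\]
Therefore $\E^u[Z^{1+a}]\le\exp\big(\frac{a(1+a)}{2(1-a)}\En\big)$, and \eqref{eq:holder} follows from H\"older's inequality.
\end{proof}

The set $M$ is fixed in advance, but it is convenient to choose the drifting experts as the game unfolds. A \emph{list attack} builds a list $i_1,i_2,\dots$ of at most $m$ distinct experts. At round $t$, having seen $p_t$, it may append entries. A new entry is either \emph{targeted}, that is, determined by $\G_t$ and the list so far, or \emph{drawn} uniformly from the unlisted experts. The attack then chooses $u_t\in[0,\mu]^K$ supported on the list, and the losses are generated as above. Define
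\[
\omega_t=\prod_{k:\ i_k\text{ was targeted by round }t}\frac{m-k+1}{K-k+1}\ \ge\ \binom Km^{-1}.
\]

\begin{lemma}\label{lem:list}
Under every list attack, $\E\big[\sum_t\omega_t\,p_t\cdot u_t\big]\le R$.
\end{lemma}

\begin{proof}
Given $M$, the malicious experts imitate the attack. When an entry is to be drawn, they take a uniformly random unlisted member of $M$. When an entry is targeted, they continue if it lies in $M$, and otherwise behave honestly for the rest of the game.

Now let $M$ be uniformly distributed. Conditionally on the history, the list, and the imitation not having stopped, the unlisted part of $M$ is a uniform subset of the unlisted experts. This follows by induction: both ways of appending an entry preserve the property, and the laws of the losses and weights depend on $M$ only through the list. Consequently a drawn entry is uniform among the unlisted experts, and a targeted entry $i_k$ lies in $M$ with conditional probability $(m-k+1)/(K-k+1)$. On the event that the imitation is still running at round $t$, the law of the history and the list is therefore $\omega_t$ times their law under the list attack. So the average of \eqref{eq:excess} over $M$ equals $\E[\sum_t\omega_tp_t\cdot u_t]$.
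\end{proof}

Put $\kappa=2K\binom Km$. The \emph{heaviest} expert at round $t$ is the first maximizer of $p^i_t$.

\begin{lemma}\label{lem:force}
Let $u$ be carried by a set of $d<m$ experts and have energy at most $\En$. Suppose that $\P^u(J_T\ge k)\ge\beta>0$. If $n\ge1$ and $\delta\in(0,\mu]$ satisfy $T+n\le N$ and $\beta\delta n\ge\kappa R$, then
\[
\P^0(J_{T+n}\ge k+m-d)\ge\frac{\beta^2}4\exp\Big(-\En-\frac{n\delta^2}{\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $B=\{J_T\ge k\}$ and $A=\{J_{T+n}\ge k+m-d\}$. Define a drift $w$ as follows. For $t<T$, let $w_t=u_t$. On $B$, at each round $T\le t<T+n$ with $J_t<k+m-d$, give drift $\delta$ to the heaviest expert. All other drifts are zero.

The second rule is applied to at most $m-d$ different weight vectors. Hence at most $m$ experts drift on any path, and $w$ is a list attack with targeted entries. On $B\setminus A$ we have $\sum_tp_t\cdot w_t\ge\delta n/K$. By Lemma~\ref{lem:list},
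\[
\P^w(B\setminus A)\le\frac{K\binom KmR}{\delta n}\le\frac\beta2.
\]
By \eqref{eq:density}, $\P^w(B)=\P^u(B)\ge\beta$, and so $\P^w(A)\ge\beta/2$. The energy of $w$ is at most $\En+n\delta^2/\sigma^2$, and \eqref{eq:cs} completes the proof.
\end{proof}

\subsection{Lower bound in \eqref{eq:order}}
Call a pair $(k,y)$ \emph{attainable} if $R\le y\sqrt N$ and
\[
\P^0(J_T\ge k)\ge1/y\quad\text{for some }1\le T\le(1-2/y)N.
\]

\begin{lemma}\label{lem:tower}
There is $y_0=y_0(K,\mu)\ge7$ with the following property. If $(k,y)$ is attainable and $y\ge y_0$, then $k\le S$ and $L_{\lfloor(S-k)/m\rfloor}(N)<y^7$.
\end{lemma}

\begin{proof}
Clearly $k\le S$. We claim that if $N\ge y^7$, then $(k+m,e^{y^6})$ is attainable. Apply Lemma~\ref{lem:force} with
\[
u=0,\qquad\beta=1/y,\qquad n=\lceil N/y\rceil,\qquad\delta=\kappa y^2\sqrt N/n.
\]
Here $\beta\delta n=\kappa y\sqrt N\ge\kappa R$. If $y_0$ is large, we also have
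\[
\delta\le\kappa y^{-1/2}\le\mu,\qquad T+n\le\Big(1-\frac1{2y}\Big)N\le(1-2e^{-y^6})N.
\]
Since $n\delta^2\le\kappa^2y^5$, we obtain, again for large $y_0$,
\[
\P^0(J_{T+n}\ge k+m)\ge\frac1{4y^2}\exp\big(-\kappa^2y^5/\sigma^2\big)\ge e^{-y^6}.
\]
This proves the claim.

We now use induction on $s=\lfloor(S-k)/m\rfloor$. If $N<y^7$, then $L_s(N)\le N<y^7$. Otherwise the claim gives $k+m\le S$, so $s\ge1$. The induction hypothesis then yields $L_{s-1}(N)<e^{7y^6}\le e^{y^7}$, whence $L_s(N)<y^7$.
\end{proof}

\begin{prop}\label{prop:lower}
There is $c=c(K,\mu)>0$ such that $R(N,S)\ge c\sqrt{NL_{\lfloor S/m\rfloor}(N)}$ for all $N\ge1$ and $S\ge0$.
\end{prop}

\begin{proof}
For some expert $i$, the event $A=\{\sum_tp^i_t\ge N/K\}$ satisfies $\P^0(A)\ge1/K$. Let $v$ give this expert the constant drift $\sigma^2/\sqrt{KN}$. Its energy is at most $1/(2K)$, so \eqref{eq:cs} gives $\P^v(A^c)^2\le e^{-1/(2K)}$. This drift is a legitimate strategy when $i\in M$, and therefore
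\begin{equation}\label{eq:root}
R\ge c_0\sqrt N,\qquad c_0=\sigma^2K^{-3/2}\big(1-e^{-1/(4K)}\big)<1.
\end{equation}

Put $x=R/(c_0\sqrt N)$ and $r=\lfloor S/m\rfloor$. Then $x\ge1$ and $R\le x\sqrt N$. It suffices to show that $L_r(N)\le Cx^2$ for some $C=C(K,\mu)$. Since $L_r(N)\le N$, we may assume $N>(2\kappa x/\mu)^2$, and in particular $N>256$. Apply Lemma~\ref{lem:force} with $u=0$, $T=1$, $k=0$, $\beta=1$, $n=\lceil N/2\rceil$ and $\delta=\kappa x\sqrt N/n\le\mu$. It gives
\[
\P^0(J_{n+1}\ge m)\ge\tfrac14\exp(-2\kappa^2x^2/\sigma^2).
\]
Hence $(m,e^{C'x^2})$ is attainable for a suitable $C'=C'(K,\mu)\ge\ln y_0$. By Lemma~\ref{lem:tower}, $r\ge1$ and $L_{r-1}(N)<e^{7C'x^2}$. Thus $L_r(N)\le7C'x^2$.
\end{proof}

\subsection{Lower bound in \eqref{eq:sharp}}
Fix $S=rm+j$ with $r\ge1$ and $0\le j<m$, and fix $\epsilon\in(0,1/(2K))$. Put $\Lambda=L_r(N)$ and $T=\lfloor(1-\epsilon)N\rfloor$. By Proposition~\ref{prop:cyclic}, we need only consider forecasters with
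\begin{equation}\label{eq:good}
R\le4m\sqrt{N\Lambda}.
\end{equation}
All asymptotic estimates below are uniform over these forecasters. We first show that, beyond the $j$ spare revisions, they can afford only one revision for each expert who misbehaves.

\begin{lemma}\label{lem:rare}
Assume \eqref{eq:good}, and let $N$ be large. If $u$ is carried by a set of $d<m$ experts and has energy at most $\Lambda^2$, then
\[
\P^u(J_T\ge j+d+1)<e^{-(1-\epsilon)\Lambda/2}.
\]
\end{lemma}

\begin{proof}
Suppose not. Apply Lemma~\ref{lem:force} with $k=j+d+1$ and
\[
\beta=e^{-(1-\epsilon)\Lambda/2},\qquad n=\lfloor\epsilon N/2\rfloor,\qquad\delta=\frac{4m\kappa\sqrt{N\Lambda}}{\beta n}.
\]
Since $\Lambda\le\ln N$, we have $\delta=O(\sqrt\Lambda N^{-\epsilon/2})$, which is at most $\mu$ for large $N$. Also $n\delta^2=O(\Lambda e^{(1-\epsilon)\Lambda})$. It follows that $(m+j+1,y)$ is attainable for $y=\exp(e^{(1-\epsilon/2)\Lambda})$. If $r=1$, this is impossible because $m+j+1>S$. If $r\ge2$, Lemma~\ref{lem:tower} gives $\exp(e^\Lambda)=L_{r-2}(N)<y^7$, which is false for large $N$.
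\end{proof}

\begin{prop}\label{prop:sharplower}
Let $r\ge1$ and $0\le j<m<K$. If $j=0$ or $K\ge m+m^{3/2}$, then
\[
\liminf_{N\to\infty}\frac{R(N,rm+j)}{\sigma\sqrt{NL_r(N)}}\ge\pi_j\gamma_j.
\]
\end{prop}

\begin{proof}
Write $\gamma=\gamma_j$, and note that $\gamma<1$. Define
\[
\delta=\sigma\sqrt{(1-2\epsilon)\Lambda/N},\qquad\delta_k=\delta\gamma/\nu_k\quad(j<k\le m),\qquad\Delta=\sigma\Lambda/\sqrt N.
\]
For large $N$ we have $\delta_k\le K\delta\le\Delta\le\mu$. Let $\tau$ be the first round $t\le T$ with $J_t=j$, and let $\tau=T+1$ if there is none. In particular, $\tau=1$ if $j=0$. We use a list attack in two parts. All drifts that are not specified are zero.

\emph{The opening} consists of the rounds $t<\tau$. For $k=1,\dots,j$, the entry $i_k$ is appended at the first of these rounds with $J_t=k-1$, according to the following rule.
\begin{enumerate}[(a)]
\item If $k<j$ or $\max_ip^i_t\ge\gamma$, target the heaviest expert. If he is already listed, target the first unlisted expert instead. The heaviest expert receives drift $\delta$ in the opening rounds with $J_t=k-1$.
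\item If $k=j$ and $\max_ip^i_t<\gamma$, draw $i_j$. He receives drift $\delta$ for the rest of the opening.
\end{enumerate}

\emph{The main part} takes place if $\tau\le T$. At round $\tau$, draw $i_{j+1},\dots,i_m$. Starting at $\tau$, lay out consecutive blocks of rounds $I_{j+1},\dots,I_m$ with lengths
\[
n_k=\big\lfloor(T+1-\tau)\nu_k^2/\gamma^2\big\rfloor.
\]
They cover all but at most $m$ of the rounds $\tau,\dots,T$. Let $l_t$ be the least index $l$ with $p^{i_l}_t\ge\epsilon$, or $\infty$ if there is none. At a round $t\in I_k$, expert $i_{l_t}$ receives drift $\Delta$ if $l_t<k$, and drift $\delta_k$ if $l_t=k$. Nobody drifts if $l_t>k$.

Let $\rho_k$ be the first round of $I_k$ with $l_t\ge k$, if there is one. Let $d_k$ be the number of rounds of $I_k$ before $\rho_k$, with $d_k=n_k$ if $\rho_k$ does not exist. In each of these $d_k$ rounds, $p_t\cdot u_t\ge\epsilon\Delta$. Lemma~\ref{lem:list} and \eqref{eq:good} therefore give
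\begin{equation}\label{eq:delay}
\E[d_k]\le\binom Km\frac R{\epsilon\Delta}=o(N).
\end{equation}

\emph{Step 1: the weights stay fixed from $\rho_k$ to the end of $I_k$.} Let $F_k$ be the event that $\rho_k$ exists and that the weights are revised at a later round of $I_k$. We show that $\P(F_k)\to0$.

The draws can be generated in advance: choose $m$ independent uniform orderings of the experts, and let a drawn entry $i_l$ be the first unlisted expert in the $l$th ordering. We condition on these orderings. The attack is then a drift $u$, with energy at most $N\Delta^2/\sigma^2=\Lambda^2$.

On $F_k$, let $D$ be the set of experts who receive a nonzero drift in the rounds $\tau\le t<\rho_k$. Then $D\subseteq\{i_1,\dots,i_{k-1}\}$, so $|D|<m$. In the rounds $\tau,\dots,\rho_k$, the index $l_t$ takes at least $|D|+1$ different values, and hence so does $p_t$. Since $J_\tau=j$, we conclude that
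\[
J_T\ge j+|D|+1\quad\text{on }F_k.
\]

Fix a set $D_0$ with $|D_0|<m$, and let $u'$ be the restriction of $u$ to the coordinates in $D_0$. Let $v$ consist of the drift in the opening and the drift of $i_k$ during $I_k$, both restricted to the coordinates outside $D_0$. On $F_k\cap\{D=D_0\}$, we have $u_t=u'_t+v_t$ at all rounds preceding the first revision after $\rho_k$. We split this event according to the round of that revision and use \eqref{eq:density}, obtaining
\[
\P^u(F_k,\ D=D_0)=\P^{u'+v}(F_k,\ D=D_0)\le\P^{u'+v}(J_T\ge j+|D_0|+1).
\]
By Lemma~\ref{lem:rare}, the last event has probability less than $e^{-(1-\epsilon)\Lambda/2}$ under $\P^{u'}$. The energy of $v$ is at most $(1-2\epsilon)\Lambda$, because
\[
(\tau-1)\delta^2+n_k\delta_k^2\le T\delta^2\le\sigma^2(1-2\epsilon)\Lambda
\]
on every path. Fix $a\in(0,1)$ with $\frac{1+a}{1-a}(1-2\epsilon)<1-\epsilon$. Since $v^i_t\le K\delta\to0$, inequality \eqref{eq:holder} applies for large $N$, and shows that $\P^u(F_k,\ D=D_0)\to0$. Summing over $D_0$ gives $\P(F_k)\to0$.

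\emph{Step 2: the gain in the main part.} We no longer condition on the orderings. Outside $F_k$,
\[
\sum_{t\in I_k}p_t\cdot u_t\ge\delta_k(n_k-d_k)\big(p^{i_k}_{\rho_k}-\epsilon\big),
\]
where the right side is read as zero if $\rho_k$ does not exist. Neither $\rho_k$ nor the drift before it depends on $i_k,\dots,i_m$. So, given $\G_{\rho_k}$ and $i_1,\dots,i_{k-1}$, the entry $i_k$ is uniform among the other $K-k+1$ experts. Since $l_{\rho_k}\ge k$, these experts have total weight at least $1-m\epsilon$. The conditional mean of $p^{i_k}_{\rho_k}-\epsilon$ is thus at least $\nu_k-(m+1)\epsilon$.

The factor $\omega_t$ is constant during the main part. Like $n_k$ and $d_k$, it is determined by the variables on which we have just conditioned. Using $\delta_k\nu_k=\delta\gamma$, \eqref{eq:delay} and Step 1, we get
\[
\E\Big[\sum_{t\in I_k}\omega_t\,p_t\cdot u_t\Big]\ge\E\Big[\sum_{t\in I_k}\omega_t\delta\gamma\Big]-\big((m+1)\epsilon+o(1)\big)K\delta N.
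\]
Define $W_t=\omega_t\,p_t\cdot u_t$ for $t<\tau$, and $W_t=\omega_t\delta\gamma$ for $\tau\le t\le T$. Lemma~\ref{lem:list} now yields
\begin{equation}\label{eq:credit}
R\ge\sum_{t=1}^T\E[W_t]-\big(m(m+1)K\epsilon+o(1)\big)\delta N.
\end{equation}

\emph{Step 3: the inequality $\E[W_t]\ge\pi_j\delta\gamma$.} If $j=0$, then $W_t=\delta\gamma$ and $\pi_0=1$. Suppose that $j\ge1$. The assumption on $K$ gives $\gamma^2\le m/(K-m)^2\le m^{-2}$, so $m\gamma\le1$. Note also that $\pi_j\le\pi_{j-1}m/K$.

If $J_t<j-1$, then $\omega_t\ge\pi_{j-1}$ and the heaviest expert is drifting. Hence
\[
W_t\ge\pi_{j-1}\delta/K\ge\pi_j\delta/m\ge\pi_j\delta\gamma.
\]
Otherwise $i_j$ was appended at some round $t_0\le t$. If rule (a) was used, then $\omega_t=\pi_j$ and $\max_ip^i_{t_0}\ge\gamma$, so again $W_t\ge\pi_j\delta\gamma$. If rule (b) was used, then $\omega_t=\pi_{j-1}$ and all weights at round $t_0$ are below $\gamma$. In that case $W_t\ge\pi_{j-1}\delta p^{i_j}_{t_0}$, whether or not $t<\tau$. Given $\G_{t_0}$, this lower bound has mean at least
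\[
\pi_{j-1}\delta\,\frac{1-(j-1)\gamma}{K-j+1}\ge\pi_{j-1}\delta\,\frac{(m-j+1)\gamma}{K-j+1}=\pi_j\delta\gamma.
\]
Thus $\E[W_t]\ge\pi_j\delta\gamma$ for every $t\le T$. We substitute this in \eqref{eq:credit}, and let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

Since $m+m^{3/2}\ge2m$, Propositions~\ref{prop:upper} and~\ref{prop:sharplower} together prove \eqref{eq:sharp}.

\section{A forecaster who does not know the accuracy}\label{sec:unknown}
In this section, we take $K=2$ and $m=1$ and prove \eqref{eq:unknown}. One revision is lost for the following reason. If one expert errs slightly more often than the other, the forecaster must move away from him. But when $\mu$ is unknown, this difference is no evidence about which of the two is honest.

\begin{prop}\label{prop:unknown}
Let $K=2$ and $m=1$. There are absolute constants $c,C>0$ such that, for all $N,S\ge1$,
\[
c\sqrt{NL_{S-1}(N)}\le R^*(N,S)\le C\sqrt{NL_{S-1}(N)}.
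\]
\end{prop}

\begin{proof}
\emph{Lower bound.} Fix $\phi\in\Phi_S$, and use the notation of Section~\ref{sec:lower} with $\mu=1/2$. Put $x=\sup_{\mu'}R_{\mu'}(\phi)/(c_0\sqrt N)$. By \eqref{eq:root}, $x\ge1$, and the excess loss of $\phi$ is at most $x\sqrt N$ for every accuracy. It suffices to show that $L_{S-1}(N)=O(x^2)$, so we may assume $N\ge10^8x^2$. Let $n=\lceil N/4\rceil$ and $\delta=32x/\sqrt N$. Then $\delta n\ge8x\sqrt N$ and $133\delta<1/2$.

Label the experts so that $p^1_1\ge1/2$ with probability at least $1/2$. Let $u$ give expert $1$ the constant drift $\delta$. Since expert $2$ is honest under $\P^u$,
\[
\frac{\delta n}2\,\P^u\big(p^1_1\ge1/2,\ J_{n+1}=0\big)\le x\sqrt N.
\]
Hence $\P^u(J_{n+1}\ge1)\ge1/4$. For some $i\in\{1,2\}$, the event $B=\{J_{n+1}\ge1,\ p^i_{n+1}\ge1/2\}$ therefore has $\P^u(B)\ge1/8$.

Obtain $w$ from $u$ by giving expert $i$, on $B$, an additional drift $132\delta$ in rounds $n+1,\dots,2n$. Under $\P^w$ the other expert is honest. His accuracy is $1/2$ if $i=1$, and $1/2-\delta$ if $i=2$. In either case the expected loss of the forecaster is at most $(1/2+\delta)N+x\sqrt N=N/2+33x\sqrt N$. It is also at least
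\[
N/2+66\delta n\,\P^w(B,\ J_{2n+1}=J_{n+1}).
\]
The last probability is thus at most $1/16$. As $\P^w(B)=\P^u(B)$, we get $\P^w(J_{2n+1}\ge2)\ge1/16$. The energy of $w$ is $O(x^2)$. By \eqref{eq:cs}, the pair $(2,e^{C'x^2})$ is attainable for an absolute constant $C'\ge\ln y_0$. Lemma~\ref{lem:tower} gives $S\ge2$ and $L_{S-2}(N)<e^{7C'x^2}$, so $L_{S-1}(N)\le7C'x^2$.

\emph{Upper bound.} Define $\lambda_s$ by \eqref{eq:tower} with $r=S-1$, and put $a=\sqrt{N\lambda_1}$ and $b_s=4\lambda_s\sqrt{N/\lambda_1}$. The forecaster follows the two experts alternately, in phases $s=0,1,2,\dots$. After $n$ rounds of a phase, let $F_n$ and $O_n$ count the errors made in that phase by the followed expert and by the other expert. Phase $0$ ends when $F_n-O_n\ge2a$. A phase $s\ge1$ ends when
\begin{equation}\label{eq:stop}
F_n-O_n\ge2a\quad\text{and}\quad F_n-\hat q_sn\ge b_s.
\end{equation}
Here $\hat q_s$ is the value of $(F_n+O_n)/(2n)$ at the end of phase $s-1$. This rule does not use $\mu$. Since $\lambda_1\le N\le\lambda_S$, we have $b_S>N$, so there are at most $S$ revisions.

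Let $Y_n$ be the score of the honest expert after $n$ rounds of phase $s$. Define
\[
X_s=\max_nY_n^+,\qquad U_s=\max_n\frac{(|Y_n|-a)^+}n,
\]
where both maxima run over the rounds of that phase and are zero if it is not played. By \eqref{eq:hoeffding},
\begin{equation}\label{eq:tails}
\P(X_s\ge z)\le e^{-2z^2/N},\qquad\P(U_s\ge g)\le2e^{-8ag}.
\end{equation}
In particular, $X_s$ and $NU_s$ have $L^2$ norms $O(\sqrt N)$. At the end of phase $s-1$ we have $(O_n+a)/n\le\hat q_s\le(F_n-a)/n$. Therefore $\hat q_s\ge q-U_{s-1}$ if the honest expert is followed in phase $s$, and $\hat q_s\le q+U_{s-1}$ if the malicious expert is.

Suppose that the honest expert is followed in a phase $s\ge1$. By \eqref{eq:stop}, it can end only if $X_s+NU_{s-1}\ge b_s$. By \eqref{eq:tails}, the probability of this is at most
\begin{equation}\label{eq:false}
e^{-b_s^2/(2N)}+2e^{-4ab_s/N}\le3e^{-8\lambda_s}=3\lambda_{s+1}^{-8}.
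\end{equation}
Now suppose that the malicious expert is followed in phase $s$. Just before the last round of that phase, one of its stopping conditions fails. Hence his final score $F_n-qn$ is at most
\[
2a+X_s+b_s+NU_{s-1}+1,
\]
with the convention $b_0=U_{-1}=0$. For $s\le1$ this bound has mean $O(a)$, because $b_1=4a$. For $s\ge2$ its $L^2$ norm is $O(\lambda_s\sqrt N)$, and by \eqref{eq:false} the phase is reached with probability at most $3\lambda_s^{-8}$. By \eqref{eq:excess} and the Cauchy--Schwarz inequality, the excess loss is at most
\[
O(a)+O\Big(\sqrt N\sum_{s\ge2}\lambda_s^{-3}\Big)=O\big(\sqrt{NL_{S-1}(N)}\big).
\]
All implied constants are absolute.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Very little adaptation is needed to resist malicious experts. A weighted average forecaster who knows the parameters reaches the average loss $1-\mu$ with one revision per malicious expert, and the best possible order of remainder, $\sqrt N$, with $m\ln^*N-O(1)$ revisions. By \eqref{eq:order}, neither number can be reduced. For two experts, \eqref{eq:unknown} shows that ignorance of $\mu$ shifts the whole tradeoff by one revision.

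The constant in \eqref{eq:sharp} has been identified only when $K\ge m+m^{3/2}$, or when $j=0$ and $K\ge2m$. It is an upper bound whenever $K\ge2m$, and a lower bound whenever $j=0$. We do not know the limit in the remaining cases, nor the analogue of \eqref{eq:unknown} for more than two experts.

\end{document}
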